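\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\bm{E}}
\newcommand{\PP}{\bm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\title{What Generation Sizes Reveal about a Random Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference for a branching process in a random environment usually rests on generation sizes alone, while the offspring mean $m$ and variance $\sigma^2$ of each generation stay hidden. In this paper, we determine when the joint law of $(m,\sigma^2)$ can be recovered with no parametric model for the offspring distribution. Under uniform moment and aperiodicity conditions, the answer is a trichotomy in the law of $m$. If this law is singular, one trajectory suffices, and a single estimator is consistent for all singular laws. If it is not singular but has no uniform component, unlimited replication identifies the joint law, yet no fixed number of trajectories yields even the mean of $\sigma^2$. If it has a uniform component and four family sizes are possible, two environments with different joint laws can generate exactly the same process of generation sizes. Additionally, we characterize when the entire environment law is identifiable, and we extend Lockhart's theorem on Galton-Watson processes to random environments.
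\end{abstract}

\section{Introduction}
\label{sec-intro}

Branching processes in random environments (BPRE) describe populations whose conditions of reproduction change from one generation to the next. Replicated versions have been used to infer the initial number of molecules in a polymerase chain reaction (PCR) and the initial number of cases in an epidemic (see \cite{VL19}; \cite{JV25}). In these applications only the generation sizes are recorded. Their fluctuations have two sources: the offspring mean varies between generations, and family sizes vary within a generation.

This paper asks how much of the second source can be read from the counts. The question comes from Section 6 of \cite{JV25}, where the estimator of the ancestral variance requires the marginal offspring variance $\gamma^{2*}$. The authors remark, without proof, that the counts alone cannot supply this parameter, and they turn to models in which the offspring variance is a known function of the offspring mean. We find out when such a model is needed.

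\vspace{0.1in}
\noindent{\bf Probability model:} Let $p_0,p_1,\ldots$ be independent and identically distributed (i.i.d.) random offspring distributions with common law $Q$, called the environment law. The number of ancestors $Z_0\ge1$ is independent of them and has a fixed but arbitrary law. Set
\begin{align*}
Z_{l+1}=\sum_{r=1}^{Z_l}\xi_{l,r},\qquad X_l=\frac{Z_{l+1}}{Z_l},
\end{align*}
where, given $Z_0$ and the environment, the $\xi_{l,r}$ are independent and $\xi_{l,r}$ has distribution $p_l$. Let $\PP_Q$ be the law of $(Z_l)_{l\ge0}$, let $\E_z$ denote expectation given $Z_0=z$, and let $\mathcal F_l=\sigma(Z_0,\ldots,Z_l)$. A replicate is an independent copy of the process, with its own environment.

For a generic $p$ with law $Q$, write $f$, $m$ and $\sigma^2$ for its generating function, mean and variance, and write $m_l$ for the mean of $p_l$. Let $\nu$ be the law of $m$ and $L$ the law of $(m,\sigma^2)$, and put
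\begin{align*}
\gamma^{2*}=\E[\sigma^2],\qquad \lambda_k(A)=\E[\sigma^{2k};\,m\in A]\quad(k\ge0).
\end{align*}
Fix $K\in\{2,3,\ldots,\infty\}$. Our standing assumptions are that, $Q$-almost surely (a.s.):
\begin{enumerate}[label=\textbf{(A\arabic*)},ref=\textbf{(A\arabic*)}]
\item $p(r)>0$ if and only if $1\le r\le K$. \label{A1}
\item $f(s_0)\le B$ and $\sum_r p(r)p(r+1)\ge 1/B$, for constants $s_0>1$ and $B<\infty$ that may depend on $Q$. \label{A2}
\end{enumerate}
Under \ref{A2}, each moment of $p$ is bounded, $\sigma^2$ lies in an interval $[v_0,V]\subset(0,\infty)$, and $\nu$ has compact support in $(1,K)$. From now on $\nu$ is always a probability measure with such a support. We denote by $\cE_K$ the set of all $Q$ satisfying \ref{A1} and \ref{A2}, and by $\cE_K(\nu)$ the subset for which $m$ has law $\nu$. The conditional law of $p$ given $m$ is otherwise arbitrary. In particular, $\sigma^2$ need not be a function of $m$.

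\subsection{Estimating the offspring variance}

For a supercritical Galton-Watson (GW) process, the offspring variance can be estimated consistently from one trajectory (\cite{Heyde74}; \cite{Dion75}). \cite{Lockhart82} showed that, lattice structure aside, the mean and the variance are all that can be so estimated. For BPRE, the estimators of \cite{DE79}, \cite{VL19} and \cite{JV25} address features of $\nu$ and of the ancestor law, and \cite{JV26} study how fast the number of replicates must grow for the ancestral average to converge.

The work closest to ours is \cite{BHK25}, which extends Lockhart's theorem to controlled branching processes. Their results support the rule of thumb in ecology that demographic and environmental variability should not be estimated from the same trajectory, and they suggest that their arguments extend to BPRE. Their method compares two transition kernels whose distance decays like a power of the population size. We will need to compare kernels for which no such rate is available, and the rule of thumb will turn out to fail exactly when $\nu$ is singular.

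\subsection{Our contributions}

We call $\nu$ \emph{singular} if it is carried by a Lebesgue null set. We say that it has a \emph{uniform component} if it dominates a positive multiple of Lebesgue measure on some nonempty open interval. For $K\ge4$, our results on the model $\cE_K(\nu)$ are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Law $\nu$ of the offspring mean & Fixed number of replicates & Unlimited replicates\\
\midrule
singular & $L$ and $\gamma^{2*}$ estimable & $L$ identified\\
not singular, no uniform component & neither estimable & $L$ identified\\
uniform component & neither estimable & $\gamma^{2*}$ identified, $L$ not\\
\bottomrule
\end{tabular}
\end{center}

\noindent
The first row contains all discrete laws and all singular continuous laws, including those of dimension one. The second contains the uniform law on a nowhere dense compact set of positive measure. The third contains every law with a continuous density.

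The first row is the hardest. The ratio $X_l$ equals $m_l$ plus a noise of order $Z_l^{-1/2}$, so each scale of noise is seen only a bounded number of times on average. Moreover, $\nu$ is unknown, and the noise level depends on $m$ in a merely measurable way. Our estimator collects information from all scales by means of a small negative power of the Cauchy transform of $\nu$.

Section \ref{sec-mr} states the results. Section \ref{sec-bounds} develops the probabilistic and analytic estimates, Section \ref{sec-pf} contains the proofs of the main results, and Section \ref{sec-dis} concludes. The published results that we use are stated in Appendix \ref{apd}.

\section{Main Results}
\label{sec-mr}

\subsection{Unlimited replication}

Unlimited replication reveals $\PP_Q$ and nothing more. Hence the question is which features of $Q$ are determined by $\PP_Q$. Besides $L$, we consider the martingale limit $W=\lim_l Z_l/(m_0\cdots m_{l-1})$, through which the ancestors influence late generations.

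\begin{theorem}
\label{thm-ident}
\begin{enumerate}[label=(\alph*)]
\item For $Q,Q'\in\cE_K$, we have $\PP_Q=\PP_{Q'}$ if and only if, for each $s\in(0,1)$, the variable $f(s)$ has the same law under $Q$ and $Q'$. In that case $Q$ and $Q'$ have the same $\nu$, the same $\lambda_1$ and the same $\gamma^{2*}$.
\item If $\PP_Q=\PP_{Q'}$ and $\nu$ has no uniform component, then $Q$ and $Q'$ have the same $L$. They also give the same law to the sequence $(Z_l,m_l)_{l\ge0}$, and hence to $W$.
\item If $K\ge4$ and $\nu$ has a uniform component, then there are $Q,Q'\in\cE_K(\nu)$ with $\PP_Q=\PP_{Q'}$ and different values of $\bm{Var}[\sigma^2]$. When $\E[Z_0^3]<\infty$, their values of $\E[W^3]$ also differ.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor-ident}
The map $Q\mapsto\PP_Q$ is injective on $\cE_K(\nu)$ if and only if $K\le3$, or $K=4$ and $\nu$ has no uniform component.
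\end{corollary}

\subsection{A fixed number of replicates}
\label{sec-est}

We now fix the number of replicates and let the number $n$ of observed generations diverge. Consistency means convergence in probability, in the weak topology when the target is a law. For $K=2$, which is the PCR model, $p$ is a function of $m$ and there is nothing to learn beyond $\nu$. So we take $K\ge3$.

Fix an integer $k\ge1$ and $\omega\ge0$. We construct an estimator of
\begin{align*}
\theta_{k,\omega}=\E[\sigma^{2k}e^{\ii\omega m}],
\end{align*}
noting that $\theta_{1,0}=\gamma^{2*}$. For an integer tuning parameter $N\ge2$, set
\begin{align*}
N_k=N,\qquad N_{j-1}=N_j^{2k+1}\quad(1\le j\le k),\qquad \epsilon=\epsilon(N)=N_0^{-2}.
\end{align*}
For a finite measure $\mu$ with compact support and $\zeta$ in the upper half-plane $\mathbb H$, define
\begin{align}
\cC_\mu(\zeta)=\frac{\ii}{\pi}\int\frac{\mu(dm)}{\zeta-m},\qquad G=1+\cC_\nu,\qquad
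\Phi(\zeta)=\ii e^{\ii\omega\zeta}\frac{d}{d\zeta}\,G(\zeta)^{-\epsilon}. \label{def-Phi}
\end{align}
Since $\operatorname{Re}G\ge1$, the principal power is well defined. For $0<y\le1$ and $1\le j\le k$, let
\begin{align*}
\tau_j(y)=\min\{l:Z_ly^2\ge N_j\},\qquad \rho_j(y)=\min\{Z_{\tau_j(y)}y^2,\,N_j^2\}.
\end{align*}
Starting from $\hat b_0(y)=\int\Phi(m+\ii y)\,\nu(dm)$, define recursively
\begin{align}
\hat b_j(y)=\rho_j(y)^j\,\Phi(X_{\tau_j(y)}+\ii y)-\sum_{q=0}^{j-1}\rho_j(y)^{j-q}\,\hat b_q(y), \label{def-bhat}
\end{align}
and for $0<\eta<1$ put
\begin{align*}
T_{N,\eta}(\nu)=\frac1{c_k}\int_\eta^1\hat b_k(y)\,dy,\qquad c_k=\frac{(-1)^k(2k)!}{2^kk!}.
\end{align*}

Finally, we replace $\nu$ by $\hat\nu_n=n^{-1}\sum_{l<n}\delta_{X_l}$ and choose $N$ from the data. Let $\eta_n=n^{-1/10}$, and let $\hat N_n$ be the largest integer $N\in[2,\log n]$ such that
\begin{align}
\int\big|1+\cC_{\hat\nu_n}(m+\ii\eta_n)\big|^{-\epsilon(N)}\,\hat\nu_n(dm)\le\frac1N. \label{select}
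\end{align}
Our estimator is $\hat\theta_{k,\omega,n}=T_{\hat N_n,\eta_n}(\hat\nu_n)$. We set it to zero if no $N$ satisfies (\ref{select}) or if $\tau_1(\eta_n)\ge n$, so that it is a function of $Z_0,\ldots,Z_n$.

\begin{theorem}
\label{thm-est}
Let $K\ge3$.
\begin{enumerate}[label=(\alph*)]
\item For every $Q\in\cE_K$ with singular $\nu$, we have $\hat\theta_{k,\omega,n}\xrightarrow{p}\theta_{k,\omega}$. Furthermore, there is one estimator $\hat L_n=\hat L_n(Z_0,\ldots,Z_n)$ that is consistent for $L$ under every such $Q$.
\item If $\nu$ is not singular, then for any fixed number of replicates neither $\gamma^{2*}$ nor $L$ has an estimator that is consistent on $\cE_K(\nu)$. This holds even when $\nu$ and the ancestor law are known.
\end{enumerate}
\end{theorem}

\begin{remark}
The estimator learns $\nu$ from all $n$ generations, but the stopping times $\tau_j(y)$ are $O_p(\log n)$. Thus the late generations, which are almost free of noise, describe the environment, and the early ones are then compared with that description. \cite{JV25} found the same order of learning preferable for the ancestral mean. Since the ancestor law is not used, observation may begin at any fixed generation.
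\end{remark}

\subsection{Equivalence and singularity}

The next theorem describes what one trajectory reveals when $\nu$ is of mixed type. Let $g$ be the density of the absolutely continuous part of $\nu$, and let $S$ be a Lebesgue null set that carries the singular part. Denote by $L_s$ the restriction of $L$ to $\{m\in S\}$. Primed symbols refer to $Q'$.

\begin{theorem}
\label{thm-class}
Let $Q,Q'\in\cE_K$.
\begin{enumerate}[label=(\alph*)]
\item If $(\nu,L_s)\ne(\nu',L_s')$, then $\PP_Q$ and $\PP_{Q'}$ are mutually singular.
\item If $(\nu,L_s)=(\nu',L_s')$ and $\int g\log^+g<\infty$, then $\PP_Q$ and $\PP_{Q'}$ are equivalent. They are also equivalent whenever $L=L'$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison to GW case]
For a GW process, $L_s$ is the point mass at $(m,\sigma^2)$. Theorem \ref{thm-class} then says that two processes can be told apart exactly when their means or variances differ, in agreement with \cite{Lockhart82}. By contrast, suppose that $\nu$ has a bounded density. Then shifted Poisson and geometric offspring with mean $m\sim\nu$ generate equivalent laws, although their variances are $m-1$ and $m(m-1)$.
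\end{remark}

\section{Probability Bounds and Analytic Estimates}
\label{sec-bounds}

In this section we prove the two results on which Theorems \ref{thm-est} and \ref{thm-class} rest, namely Theorems \ref{thm-oracle} and \ref{thm-equiv}. Here $\nu$ need not be singular. The letters $C$ and $c$ denote positive constants that may depend on the environment laws and on $j,k,\omega$, but never on $\epsilon,N,\eta,y,z$ or $n$. We begin with a harmonic moment bound in the spirit of Lemma 4.1 of \cite{JV25}.

\begin{lemma}
\label{lem-growth}
There is $a<1$ such that $\E_z[Z_l^{-1}]\le a^l/z$ for all $l$ and $z$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item $\sum_l\E[Z_l^{-t}]<\infty$ for $0<t\le1$.
\item For each $j\ge0$, the expected number of $l$ with $2^j\le Z_l<2^{j+1}$ is at most $2/(1-a)$.
\item $R=\max\{Z_0,\sup_lX_l\}$ is a.s.\ finite.
\item The $1$-Wasserstein distance $d_n$ between $\hat\nu_n$ and $\nu$ satisfies $\E[d_n]\le Cn^{-1/2}$.
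\end{enumerate}
\end{lemma}

\begin{proof}
Given $Z_0=z$, convexity gives $X_0^{-1}\le z^{-1}\sum_{r\le z}\xi_{0,r}^{-1}$. Hence $\E_z[X_0^{-1}]\le a:=\E[\xi_{0,1}^{-1}]<1$, and the first claim follows by iteration. Jensen's inequality gives (a). For $z\ge2^j$, Markov's inequality gives $\PP(Z_l<2^{j+1}\mid Z_0=z)\le2a^l$, and (b) follows from the strong Markov property. Next, $\E[(X_l-m_l)^2]\le Va^l$, so $\sum_l\E|X_l-m_l|<\infty$. This gives (c). It also shows that $\hat\nu_n$ is within expected distance $C/n$ of the empirical law of $m_0,\ldots,m_{n-1}$. The distance from that law to $\nu$ is the $L^1$ distance between their distribution functions, whose mean is at most $Cn^{-1/2}$ because $m$ is bounded.
\end{proof}

\subsection{Estimates in the half-plane}

Let $\kappa_y(x)=y/\{\pi(x^2+y^2)\}$ be the Poisson kernel and let $U_\mu=\operatorname{Re}\cC_\mu$, so that $U_\mu(x+\ii y)=(\kappa_y*\mu)(x)$. Put $\Omega=(1+U_\nu)^{1+\epsilon}$. We will use the elementary inequality
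\begin{align}
\kappa_y(x)\le2(1+t^2/y^2)\,\kappa_y(x+t). \label{shift}
\end{align}
From (\ref{def-Phi}) we have $|\cC_\nu'|\le U_\nu/y$ and $|G|\ge1+U_\nu$ at $\zeta=x+\ii y$. Together with Cauchy's estimates, this gives
\begin{align}
|\Phi|\le\epsilon\,|\cC_\nu'|/\Omega\le\epsilon/y,\qquad|\Phi^{(j)}|\le C\epsilon\,y^{-j-1}. \label{Phi-bound}
\end{align}
The function $1-G^{-\epsilon}$ is a peak function of the kind used in the classical proof of the F.\ and M.\ Riesz theorem, and the next lemma is a form of the Littlewood-Paley identity (see \cite{Garnett07} for background).

\begin{lemma}
\label{lem-energy}
If $0\le\mu\le\nu$, then $\iint_{\mathbb H}y\,|\cC_\mu'|^2\,\Omega^{-1}\,dx\,dy\le1/\epsilon$. Consequently,
\begin{align}
\iint_{\mathbb H}y\,|\Phi|^2\,\Omega\,dx\,dy\le\epsilon. \label{energy}
\end{align}
\end{lemma}

\begin{proof}
Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(u)=(1+u)^{-1-\epsilon}$, so that $0\le\Psi(u)\le u/\epsilon$. Then $e(y)=\int\Psi(U_\mu(x+\ii y))\,dx$ lies in $[0,1/\epsilon]$. The function $U_\mu$ is harmonic, and it and its derivatives are $O(x^{-2})$ locally uniformly in $y>0$. Hence
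\begin{align*}
e''(y)=\int(\partial_x^2+\partial_y^2)\Psi(U_\mu)\,dx=\int\frac{|\cC_\mu'|^2}{(1+U_\mu)^{1+\epsilon}}\,dx\ge\int\frac{|\cC_\mu'|^2}{\Omega}\,dx.
\end{align*}
Being convex and bounded, $e$ is nonincreasing. Therefore
\begin{align*}
\int_{y_0}^{y_1}(y-y_0)e''(y)\,dy=(y_1-y_0)e'(y_1)-e(y_1)+e(y_0)\le1/\epsilon.
\end{align*}
Let $y_1\to\infty$ and $y_0\to0$ to obtain the first claim. Taking $\mu=\nu$ and using (\ref{Phi-bound}) gives (\ref{energy}).
\end{proof}

The next lemma controls the bias of our estimator. Its point is that the bound is free of $\epsilon$ and requires no regularity of $d\mu/d\nu$.

\begin{lemma}
\label{lem-pair}
If $0\le\mu\le\nu$, $j\ge1$ and $r\ge0$, then
\begin{align*}
\int_0^\infty y^j\sup_{|t|\le ry}\left|\int\Phi^{(j)}(m+t+\ii y)\,\mu(dm)\right|dy\le C(1+r^2),
\end{align*}
where $C$ does not depend on $\mu$ or $r$.
\end{lemma}

\begin{proof}
We substitute $2y$ for $y$, so that $|t|\le2ry$. Since $\Phi$ is bounded above height $y$,
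\begin{align}
\Phi(m+t+2\ii y)=\int\kappa_y(x-m)\,\Phi(x+t+\ii y)\,dx. \label{poisson}
\end{align}
Differentiating $j$ times in $m$ and integrating against $\mu$ yields
\begin{align*}
\int\Phi^{(j)}(m+t+2\ii y)\,\mu(dm)=(-1)^j\int\Phi(x+t+\ii y)\,\partial_x^jU_\mu(x+\ii y)\,dx.
\end{align*}
By (\ref{shift}), $\Omega(x+\ii y)\le4(1+4r^2)^2\,\Omega(x+t+\ii y)$. By the Cauchy-Schwarz inequality, the modulus of the last display is therefore at most
\begin{align}
2(1+4r^2)\left(\int|\Phi|^2\Omega\,dx\right)^{1/2}\left(\int|\cC_\mu^{(j)}|^2\,\Omega^{-1}dx\right)^{1/2}, \label{pair-1}
\end{align}
where both integrals are taken at height $y$.

By Cauchy's estimates, $y^{2j-2}|\cC_\mu^{(j)}(\zeta)|^2$ is at most $C$ times the average of $|\cC_\mu'|^2$ over the disc with center $\zeta$ and radius $y/2$. On this disc the height varies by a bounded factor, and so does $\Omega$, by Harnack's inequality. Fubini's theorem and Lemma \ref{lem-energy} now give
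\begin{align}
\iint_{\mathbb H}y^{2j-1}|\cC_\mu^{(j)}|^2\,\Omega^{-1}\le C\iint_{\mathbb H}y\,|\cC_\mu'|^2\,\Omega^{-1}\le C/\epsilon. \label{pair-2}
\end{align}
Multiply (\ref{pair-1}) by $y^j=y^{1/2}y^{j-1/2}$, integrate, and apply the Cauchy-Schwarz inequality in $y$. The factor $\epsilon$ in (\ref{energy}) cancels the factor $1/\epsilon$ in (\ref{pair-2}).
\end{proof}

We now expand one step of the process. For $j\ge0$, set
\begin{align*}
b_j(y)=\frac{y^{2j}}{2^jj!}\int\Phi^{(2j)}(m+\ii y)\,\lambda_j(dm),
\end{align*}
so that $b_0=\hat b_0$, and let
\begin{align}
\vartheta_{N,\eta}=\int e^{\ii\omega m}\left\{1-G(m+\ii\eta)^{-\epsilon}\right\}\lambda_k(dm). \label{def-target}
\end{align}

\begin{lemma}
\label{lem-step}
For each $j\ge1$ there are nonnegative deterministic functions $\beta_j$ and $\alpha$, with $\int_0^1\beta_j(y)\,dy\le C$ and $\int_0^1y\,\alpha(y)\,dy\le C\epsilon$, such that whenever $0<y\le1$ and $\rho=zy^2\ge1$,
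\begin{align}
\Big|\E_z[\Phi(X_0+\ii y)]-\sum_{q=0}^jb_q(y)\rho^{-q}\Big|&\le\beta_j(y)\rho^{-j-1}+C\epsilon, \label{step-mean}\\
\E_z\big[|\Phi(X_0+\ii y)|^2\big]&\le\alpha(y). \label{step-var}
\end{align}
Furthermore,
\begin{align}
\Big|\int_\eta^1b_k(y)\,dy-c_k\vartheta_{N,\eta}\Big|\le C\epsilon. \label{inversion}
\end{align}
\end{lemma}

\begin{proof}
Let $Y$ be an independent standard normal variable. Given $p_0$, the ratio $X_0$ is an average of $z$ i.i.d.\ variables with bounded third moment. Replace them one at a time by normal variables with the same mean and variance, as in Lindeberg's method. By (\ref{Phi-bound}),
\begin{align*}
\big|\E_z[\Phi(X_0+\ii y)]-\E[\Phi(m+\sigma z^{-1/2}Y+\ii y)]\big|\le Cz^{-2}\epsilon y^{-4}\le C\epsilon.
\end{align*}
For fixed $m$, the $q$th derivative of $t\mapsto\E[\Phi(m+\sqrt tY+\ii y)]$ is $2^{-q}\E[\Phi^{(2q)}(m+\sqrt tY+\ii y)]$. Expand around $t=0$, evaluate at $t=\sigma^2/z$ and average over the environment. The Taylor polynomial is the sum in (\ref{step-mean}), and the remainder is
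\begin{align*}
\rho^{-j-1}\,\frac{y^{2j+2}}{2^{j+1}j!}\int_0^V\E\left[\int\Phi^{(2j+2)}\big(m+\sqrt{v/z}\,Y+\ii y\big)\,\mu_v(dm)\right]dv,
\end{align*}
where $\mu_v(A)=\E[(\sigma^2-v)_+^j;\,m\in A]\le V^j\nu(A)$. Since $\sqrt{v/z}\le\sqrt V\,y$, inequality (\ref{step-mean}) holds with
\begin{align*}
\beta_j(y)=y^{2j+2}\int_0^V\E\left[\sup_{|t|\le\sqrt V|Y|y}\left|\int\Phi^{(2j+2)}(m+t+\ii y)\,\mu_v(dm)\right|\right]dv.
\end{align*}
Lemma \ref{lem-pair}, applied to $V^{-j}\mu_v$ with $r=\sqrt V|Y|$, gives $\int_0^1\beta_j\le C$.

Turning to (\ref{step-var}), formula (\ref{poisson}), Jensen's inequality and (\ref{shift}) give
\begin{align*}
|\Phi(X_0+\ii y)|^2\le2\left(1+\frac{4(X_0-m_0)^2}{y^2}\right)\int\kappa_{y/2}(x-m_0)\,|\Phi(x+\ii y/2)|^2\,dx.
\end{align*}
Given $p_0$, the mean of $(X_0-m_0)^2$ is at most $V/z\le Vy^2$. Hence (\ref{step-var}) holds with $\alpha(y)=C\int(|\Phi|^2U_\nu)(x+\ii y/2)\,dx$, and $\int_0^1y\,\alpha(y)\,dy\le C\epsilon$ by (\ref{energy}).

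Finally, $\Phi^{(2k)}=(-1)^k\partial_y^{2k}\Phi$. Integrating by parts $2k$ times gives, uniformly in $m$,
\begin{align*}
\int_\eta^1y^{2k}\Phi^{(2k)}(m+\ii y)\,dy=(-1)^k(2k)!\int_\eta^1\Phi(m+\ii y)\,dy+O(\epsilon),
\end{align*}
because each boundary term is a multiple of some $y^{q+1}\Phi^{(q)}$, which is $O(\epsilon)$ by (\ref{Phi-bound}). Now
\begin{align*}
\Phi(m+\ii y)=e^{\ii\omega m}e^{-\omega y}\,\partial_y\{G(m+\ii y)^{-\epsilon}\},
\end{align*}
and the derivative has modulus at most $\epsilon/y$. Dropping the factor $e^{-\omega y}$ therefore changes the integral by at most $\omega\epsilon$. What remains is $e^{\ii\omega m}\{G(m+\ii)^{-\epsilon}-G(m+\ii\eta)^{-\epsilon}\}$, and $G(m+\ii)^{-\epsilon}=1+O(\epsilon)$ since $|\cC_\nu(m+\ii)|\le1/\pi$. Integration against $\lambda_k$ proves (\ref{inversion}).
\end{proof}

In view of (\ref{step-mean}), the recursion (\ref{def-bhat}) is a Richardson extrapolation for $b_k(y)$. It takes the lower coefficients from later generations. As a result, the weight attached to each ratio $X_l$ is already known at generation $l$, and the random error is a martingale.

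\begin{theorem}
\label{thm-oracle}
For all $N\ge2$ and $0<\eta<1$,
\begin{align*}
\E\big[|T_{N,\eta}(\nu)-\vartheta_{N,\eta}|^2;\,R\le N\big]\le CN^{-2}\log N.
\end{align*}
\end{theorem}

\begin{proof}
Write $h(z,y)=\E_z[\Phi(X_0+\ii y)]$. Suppressing the argument $y$, set
\begin{align*}
D_j=\Phi(X_{\tau_j}+\ii y)-h(Z_{\tau_j},y),\qquad r_j=h(Z_{\tau_j},y)-\sum_{q=0}^jb_q\rho_j^{-q}.
\end{align*}
By (\ref{def-bhat}), $\hat b_j-b_j=\rho_j^j(D_j+r_j)-\sum_{1\le q<j}\rho_j^{j-q}(\hat b_q-b_q)$. Iterating,
\begin{align}
\hat b_k-b_k=\sum_{j=1}^kw_j\rho_j^j(D_j+r_j), \label{error}
\end{align}
where $w_k=1$ and, for $j<k$, $w_j$ is a fixed homogeneous polynomial of degree $k-j$ in $\rho_{j+1},\ldots,\rho_k$. Since $\rho_q\le N_q^2$, we have $|w_j|\le CN_{j+1}^{2k}$ for $j<k$, and $|w_j|\rho_j^j\le CN_1^{2k}$ for all $j$. By the choice of the $N_j$,
\begin{align}
|w_j|\le CN_j/N,\qquad|w_j|\rho_j^j\le CN_0/N\qquad(1\le j\le k). \label{weights}
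\end{align}

On $\{R\le N\}$ we have $Z_{\tau_j}y^2\le RN_j\le N_j^2$, so that $\rho_j=Z_{\tau_j}y^2\ge N_j$. Hence, on this event, (\ref{step-mean}) and (\ref{weights}) give
\begin{align}
\int_\eta^1|w_j\rho_j^jr_j|\,dy\le\frac CN\int_0^1\beta_j(y)\,dy+\frac{C\epsilon N_0}{N}\le\frac CN. \label{bias}
\end{align}

Next fix $j$, and let
\begin{align*}
I_l=\{y\in[\eta,1]:\tau_j(y)=l,\ Z_ly^2\le N_j^2\},\qquad M_l=\int_{I_l}w_j\rho_j^jD_j\,dy.
\end{align*}
The sets $I_l$ are disjoint, and on $\{R\le N\}$ they cover $[\eta,1]$. Since $\tau_q\le\tau_j$ for $q\ge j$, both $I_l$ and the function $w_j\rho_j^j$ on $I_l$ are $\mathcal F_l$-measurable. Thus $M_l$ is $\mathcal F_{l+1}$-measurable and $\E[M_l\mid\mathcal F_l]=0$. On $I_l$ we have $N_j\le Z_ly^2\le N_j^2$, so $\int_{I_l}dy/y\le\frac12\log N_j\le C\log N$. By the Cauchy-Schwarz inequality, (\ref{step-var}) and (\ref{weights}),
\begin{align*}
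\E[|M_l|^2\mid\mathcal F_l]\le C\,\frac{N_0^2\log N}{N^2}\int_{I_l}y\,\alpha(y)\,dy.
\end{align*}
Summing over $l$, and using orthogonality and $\epsilon N_0^2=1$, we obtain $\E|\sum_lM_l|^2\le CN^{-2}\log N$. Combining this with (\ref{error}), (\ref{bias}) and (\ref{inversion}) proves the theorem.
\end{proof}

\subsection{A criterion for equivalence}

For finite measures, let $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ be the squared Hellinger distance. It is at most the $L^1$ distance. It does not increase when the same map is applied to both measures, or when the same measure is added to both. Let $\phi_t$ be the centered normal density with variance $t$, and let $I(u)=\int(u')^2/u$ denote Fisher information, with $I(0)=0$.

\begin{theorem}
\label{thm-equiv}
Let $Q,Q'\in\cE_K$. Suppose that $L=L_0+L_1$ and $L'=L_0+L_1'$ with nonnegative measures, and that $L_1$ and $L_1'$ have a common first marginal with density $g_1$. If $\int g_1\log^+g_1<\infty$, then $\PP_Q$ and $\PP_{Q'}$ are equivalent.
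\end{theorem}

\begin{proof}
Let $P_z$ and $P_z'$ be the two laws of $Z_1$ given $Z_0=z$. By \ref{A1} they have the same support. By Theorem \ref{lit-KLS}, it suffices to show that $\sum_lH^2(P_{Z_l},P'_{Z_l})$ is a.s.\ finite under both laws. We take $[v_0,V]$ common to $Q$ and $Q'$.

We first pass to normal mixtures. By \ref{A2}, $|f(e^{\ii t})|^2\le1-2(1-\cos t)/B$. Hence, for $|t|\le\pi$, the functions $f(e^{\ii t})e^{-\ii mt}$ and $e^{-\sigma^2t^2/2}$ have modulus at most $e^{-ct^2}$, and they differ by at most $C|t|^3$. Their $z$th powers thus differ by at most $Cz|t|^3e^{-c(z-1)t^2}$, and Fourier inversion gives
\begin{align*}
\sup_r|p^{*z}(r)-\phi_{z\sigma^2}(r-zm)|\le C/z.
\end{align*}
The density $\phi_{z\sigma^2}$ has Lipschitz constant at most $C/z$. Sum over $|r-zm|\le z^{2/3}$ and use Chebyshev's inequality for the other $r$. It follows that $p^{*z}$ is within $L^1$ distance $Cz^{-1/3}$ of the law of $z(m+\sigma z^{-1/2}Y)$ rounded to the nearest integer. We average over $p$, undo the rounding and scaling, and remove the common part $L_0$. This gives
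\begin{align}
H^2(P_z,P_z')\le Cz^{-1/3}+CH^2(u_{z,V},\tilde u_{z,V}), \label{to-normal}
\end{align}
where
\begin{align*}
u_{z,v}(x)=\int\phi_{\min(v,\sigma^2)/z}(x-m)\,dL_1
\end{align*}
and $\tilde u_{z,v}$ is defined in the same way from $L_1'$. Notice that $u_{z,v_0}=g_1*\phi_{v_0/z}=\tilde u_{z,v_0}$. By the triangle inequality, symmetry, and Lemma \ref{lem-growth}(a) and (b), it remains to prove that
\begin{align}
\sum_{j\ge0}\ \max_{2^j\le z<2^{j+1}}H^2(u_{z,v_0},u_{z,V})<\infty. \label{dyadic}
\end{align}

Let $h_v\le g_1$ be the density of the measure $L_1(m\in\cdot\,,\ \sigma^2>v)$. The heat equation gives $\partial_vu_{z,v}=(2z)^{-1}(h_v*\phi_{v/z})''$ for almost every $v$, and clearly $u_{z,v}\ge h_v*\phi_{v/z}$. Integrating $\partial_v\sqrt{u_{z,v}}$ over $v$ and using the Cauchy-Schwarz inequality,
\begin{align}
H^2(u_{z,v_0},u_{z,V})\le\frac C{z^2}\int_{v_0}^V\int\frac{\{(h_v*\phi_{v/z})''\}^2}{h_v*\phi_{v/z}}\,dx\,dv, \label{interp}
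\end{align}
where the inner integral is zero if $h_v=0$. Suppose that $2^j\le z<2^{j+1}$ and $t\in A_j:=(v_02^{-j-3},v_02^{-j-2}]$. Then $s=v/z-t\ge v_0/(2z)$. With $u=h_v*\phi_t$, we have $h_v*\phi_{v/z}=u*\phi_s$ and
\begin{align*}
\{(u*\phi_s)''\}^2=(u'*\phi_s')^2\le(u*\phi_s)\left(\frac{(u')^2}{u}*\frac{(\phi_s')^2}{\phi_s}\right).
\end{align*}
So the inner integral in (\ref{interp}) is at most $I(u)I(\phi_s)=I(u)/s\le CzI(h_v*\phi_t)$. Average over $t\in A_j$, an interval of length comparable to $1/z$, and sum over $j$. The series in (\ref{dyadic}) is then bounded by
\begin{align*}
C\int_{v_0}^V\int_0^{v_0}I(h_v*\phi_t)\,dt\,dv.
\end{align*}

Let $F_v(t)=\int(h_v*\phi_t)\log(h_v*\phi_t)$. By Theorem \ref{lit-dB}, $I(h_v*\phi_t)=-2F_v'(t)$. Jensen's inequality gives $F_v(t)\le\int g_1\log^+g_1$ for all $t>0$. Also $F_v(v_0)\ge-C$, because $(h_v*\phi_{v_0})(x)\le Ce^{-cx^2}$ and $u\log u\ge-\sqrt u$. Hence the integral over $t$ is bounded uniformly in $v$, which proves (\ref{dyadic}).
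\end{proof}

\section{Proofs of Main Results}
\label{sec-pf}

Our counterexamples are perturbations of the following family. For $1<m<K$, let $f_m$ be the generating function of the distribution on $\{r:1\le r\le K\}$ that has mean $m$ and probabilities in geometric progression. For $m$ in a compact subset of $(1,K)$, these distributions satisfy \ref{A1} and \ref{A2} with common constants, and the probability of each fixed $r$ is bounded below. Both assumptions are therefore preserved when we add to $f_m$ a sufficiently small polynomial of fixed degree at most $K$ that vanishes at $0$ and $1$.

\subsection{Proof of Theorem \ref{thm-ident}}

\begin{proof}
(a) Let $z_0$ be the least possible value of $Z_0$. By \ref{A1}, the states visited with positive probability are exactly the integers $z\ge z_0$. Given $Z_l=z$, the next generation size has generating function $\E[f(s)^z]$. Hence $\PP_Q=\PP_{Q'}$ if and only if these moments agree for all $z\ge z_0$ and $s\in(0,1)$. Since $0<f(s)<1$, the Weierstrass theorem shows that they determine the law of $f(s)$. This proves the first claim.

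Assume now that $\PP_Q=\PP_{Q'}$, and set $\Delta=Q-Q'$ and
\begin{align*}
D(u)=\frac{f(1+u)-1}{u}-m=\frac{\sigma^2+m^2-m}{2}\,u+O(u^2).
\end{align*}
By \ref{A2}, $D$ is analytic and bounded in a disc about zero, uniformly in $p$. For every smooth $\varphi$ and all small $u<0$, the first claim gives
\begin{align*}
\int\varphi(m+D(u))\,d\Delta=0.
\end{align*}
Letting $u\to0$ shows that $\nu=\nu'$. For $1\le j\le k$, let $a_{j,k}$ be the coefficient of $u^k$ in $D(u)^j$, and define the signed measure $\mu_{j,k}(A)=\int_{\{m\in A\}}a_{j,k}\,d\Delta$. Since $a_{j,k}$ is bounded,
\begin{align}
|\mu_{j,k}|\le C\nu. \label{dominated}
\end{align}
Differentiating $k$ times at $u=0$ gives
\begin{align}
\sum_{j=1}^k\frac1{j!}\int\varphi^{(j)}\,d\mu_{j,k}=0. \label{relation}
\end{align}
For $k=1$ this says that $\mu_{1,1}=0$. Hence $\lambda_1=\lambda_1'$, and the total mass of $\lambda_1$ is $\gamma^{2*}$.

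(b) Suppose that $\mu_{j,k}\ne0$ for some $j$ and $k$. For this $k$, take $j$ as large as possible. Given a smooth $\chi$ with compact support, choose $\varphi$ with $\varphi^{(j-1)}=\chi$ and $\varphi^{(q)}(0)=0$ for $q<j-1$. On the support of $\nu$, the derivatives of $\varphi$ of order less than $j$ are bounded by $C\sup|\chi|$. So (\ref{relation}) yields
\begin{align*}
\left|\int\chi'\,d\mu_{j,k}\right|\le C\sup|\chi|.
\end{align*}
Thus the distributional derivative of $\mu_{j,k}$ is a finite measure, and $\mu_{j,k}$ has a right-continuous density. This density is not identically zero, so it is bounded away from zero on some interval. By (\ref{dominated}), $\nu$ has a uniform component, contrary to the hypothesis.

Hence every $\mu_{j,k}$ vanishes. Since $a_{k,k}=\{(\sigma^2+m^2-m)/2\}^k$, the identities $\mu_{k,k}=0$ show that the bounded pair $(m,\sigma^2+m^2-m)$ has the same moments under $Q$ and $Q'$. Therefore $L=L'$.

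Summing the power series gives $\int_{\{m\in A\}}D(u)^j\,d\Delta=0$ for all $j\ge0$, all Borel sets $A$ and all small $u$. As $f(1+u)=1+um+uD(u)$, it follows that
\begin{align}
\int_{\{m\in A\}}f(s)^z\,d\Delta=0\qquad(z\ge0) \label{joint}
\end{align}
for $s$ near $1$, and then for all $|s|\le1$ by analyticity. This says that the law of $(m_l,Z_{l+1})$ given $Z_l=z$ is the same in both models. These kernels determine the law of $(Z_l,m_l)_{l\ge0}$.

(c) We use the fact that projections along the directions of a quadratic cone do not determine a measure (see \cite{CFR07}). Let $\bar m$ be the center of an interval on which $\nu$ has a uniform component. For $(a,b,c)$ in a small open cube about the origin, consider the generating function
\begin{align}
f(s)=f_{\bar m}(s)+s(s-1)(a+bu+cu^2),\qquad u=s-1. \label{family}
\end{align}
For this family,
\begin{align*}
m=\bar m+a,\qquad f''(1)=f_{\bar m}''(1)+2(a+b),\qquad f'''(1)=f_{\bar m}'''(1)+6(b+c).
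\end{align*}
Take a smooth, nonzero $\psi\ge0$ with compact support in the cube, and put $w=(\partial_b^2-\partial_a\partial_c)\psi$. For every smooth $\varphi$ and every real $u$, integration by parts gives
\begin{align}
\int\varphi(a+bu+cu^2)\,w=\int(u^2-u^2)\,\varphi''(a+bu+cu^2)\,\psi=0. \label{cone}
\end{align}
Hence the positive and negative parts $w^+$ and $w^-$, viewed as measures, induce the same distribution of $f(s)$ for each $s$. Taking $u=0$, they also induce the same distribution $\nu_1$ of $m$, which has a bounded density. If the cube is small and $\psi$ is scaled down, then $\nu_1\le\nu$.

Let $Q$ and $Q'$ be the images of $w^+$ and $w^-$ under (\ref{family}), each completed by the image of $\nu-\nu_1$ under $m\mapsto f_m$. Then $Q,Q'\in\cE_K(\nu)$, and $\PP_Q=\PP_{Q'}$ by (a). Since $\sigma^2-2b$ is a function of $a$ alone, integration by parts gives
\begin{align}
\int\sigma^4\,d\Delta=8\int\psi>0,\qquad\int\frac{f'''(1)}{m^3}\,d\Delta=18\int\frac{\psi}{m^4}>0. \label{differ}
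\end{align}
The values of $\E[\sigma^2]$ agree by (a), so those of $\bm{Var}[\sigma^2]$ differ.

Finally, let $x_{q,l}=\E[Z_l(Z_l-1)\cdots(Z_l-q+1)(m_0\cdots m_{l-1})^{-3}]$ for $q=1,2,3$. Differentiating $f(s)^z$ at $s=1$ gives
\begin{align*}
x_{1,l+1}&=\E[m^{-2}]\,x_{1,l},\\
x_{2,l+1}&=\E[m^{-1}]\,x_{2,l}+\E[f''(1)m^{-3}]\,x_{1,l},\\
x_{3,l+1}&=x_{3,l}+3\E[f''(1)m^{-2}]\,x_{2,l}+\E[f'''(1)m^{-3}]\,x_{1,l}.
\end{align*}
The first two sequences decay geometrically. So the martingale is bounded in $L^3$, and $\E[W^3]=\lim_lx_{3,l}$. Every coefficient above except $\E[f'''(1)m^{-3}]$ is determined by $\nu$ and $\lambda_1$. By (a) and (\ref{differ}), the two values of $\E[W^3]$ differ.
\end{proof}

\subsection{Proof of Corollary \ref{cor-ident}}

\begin{proof}
For $K\le4$, every generating function has the form $f(s)=s+s(s-1)(a+bu+cu^2)$ with $u=s-1$, $a=m-1$ and bounded $(a,b,c)$. If $K\le3$, then $c=0$. By Theorem \ref{thm-ident}(a), $\PP_Q$ determines the polynomials $u\mapsto\E[(a+bu)^k]$, hence all moments of $(a,b)$, and hence $Q$. If $K=4$ and $\nu$ has no uniform component, then (\ref{joint}) shows that $\PP_Q$ determines the polynomials $u\mapsto\E[a^j(b+cu)^k]$, and again $Q$ is determined. If $K=4$ and $\nu$ has a uniform component, Theorem \ref{thm-ident}(c) applies.

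For $K\ge5$, take $f(s)=f_m(s)+s(s-1)^2(a+bu+cu^2)$, which has mean $m$. Let $m$ have law $\nu$, and let $(a,b,c)$ be independent of $m$ with density proportional to $w^+$ or to $w^-$, on a small enough cube. These are two distinct members of $\cE_K(\nu)$. By (\ref{cone}) and Theorem \ref{thm-ident}(a), they generate the same law of the counts.
\end{proof}

\subsection{Proof of Theorem \ref{thm-est}}

\begin{proof}
(a) We first compare $\hat\nu_n$ with $\nu$. At heights $y\ge\eta_n$,
\begin{align*}
|\cC_{\hat\nu_n}-\cC_\nu|\le\eta_n^{-2}d_n,\qquad|\cC'_{\hat\nu_n}-\cC'_\nu|\le\eta_n^{-3}d_n,\qquad|\cC_\nu'|\le\eta_n^{-2}.
\end{align*}
The maps $G\mapsto G^{-\epsilon}$ and $G\mapsto G^{-1-\epsilon}$ are bounded by $1$ and are $2$-Lipschitz on $\{\operatorname{Re}G\ge1\}$. Hence, replacing $\nu$ by $\hat\nu_n$ changes $\Phi$, $\hat b_0$ and the integral in (\ref{select}) by at most $C\eta_n^{-4}d_n$. This is $O_p(n^{-1/10})$ by Lemma \ref{lem-growth}(d). For $N\le\log n$, the coefficients in (\ref{def-bhat}) are bounded by a fixed power of $\log n$. Therefore
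\begin{align}
\max_{2\le N\le\log n}|T_{N,\eta_n}(\hat\nu_n)-T_{N,\eta_n}(\nu)|\xrightarrow{p}0. \label{plug}
\end{align}
For these $N$ and large $n$ we have $N_1\eta_n^{-2}\le n$, while $\PP(Z_{n-1}<n)\le na^{n-1}$. So, with probability tending to one, $\tau_1(\eta_n)<n$ for all of them.

Since $\nu$ is singular, Theorem \ref{lit-bdry} and dominated convergence give $\int|G(m+\ii\eta_n)|^{-\epsilon(N)}\nu(dm)\to0$ for each fixed $N$. Thus each fixed $N$ satisfies (\ref{select}) with probability tending to one, and $\hat N_n\xrightarrow{p}\infty$. By (\ref{def-target}), (\ref{select}) and $\lambda_k\le V^k\nu$,
\begin{align}
|\vartheta_{\hat N_n,\eta_n}-\theta_{k,\omega}|\le V^k\left(\hat N_n^{-1}+C\eta_n^{-4}d_n\right)\xrightarrow{p}0. \label{target}
\end{align}
For $\delta>0$ and $N^*\ge2$, Theorem \ref{thm-oracle} and a union bound give
\begin{align*}
\PP\Big(\sup_{N\ge N^*}|T_{N,\eta_n}(\nu)-\vartheta_{N,\eta_n}|>\delta\Big)\le\PP(R>N^*)+\frac C{\delta^2}\sum_{N\ge N^*}\frac{\log N}{N^2}.
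\end{align*}
The right-hand side is free of $n$ and tends to zero as $N^*\to\infty$. Together with $\hat N_n\xrightarrow{p}\infty$, (\ref{plug}) and (\ref{target}), this proves that $\hat\theta_{k,\omega,n}\xrightarrow{p}\theta_{k,\omega}$.

To estimate $L$, arrange in one sequence $\Theta(L)$ the number $\E[m]$ and the numbers $\theta_{k,\omega}$ with $k\ge0$ and rational $\omega\ge0$. Let $\hat\Theta_n$ be the sequence of their estimators, where $\E[m]$ and $\theta_{0,\omega}$ are estimated from $\hat\nu_n$. Let $d$ be a metric for coordinatewise convergence, so that $d(\hat\Theta_n,\Theta(L))\xrightarrow{p}0$. Enumerate the laws $\Lambda$ on $[0,\infty)^2$ with finitely many atoms, all with rational locations and masses. Let $\hat L_n$ be the first of them for which $d(\Theta(\Lambda),\hat\Theta_n)$ is within $1/n$ of its infimum. Since $\Theta(L)$ is a limit of such $\Theta(\Lambda)$,
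\begin{align*}
d(\Theta(\hat L_n),\Theta(L))\le2d(\hat\Theta_n,\Theta(L))+1/n\xrightarrow{p}0.
\end{align*}
It remains to note that $\Theta(\Lambda_n)\to\Theta(L)$ implies $\Lambda_n\to L$ weakly. Indeed, such a sequence is tight, and every power of $\sigma^2$ is uniformly integrable along it. So each limit point has the same values $\theta_{k,\omega}$ as $L$, and therefore the same measures $\lambda_k$. These determine the compactly supported law $L$.

(b) Let $g_1=\min(g,1)$, so that $\int g_1>0$. Let $Q$ be the image of $\nu$ under $m\mapsto f_m$. Define $Q'$ in the same way, except that on the part $g_1(m)\,dm$ of $\nu$ we use $f_m(s)+c\,s(s-1)^2$ with a small $c>0$. This keeps the mean and raises the variance by $2c$. Thus $Q,Q'\in\cE_K(\nu)$, and their values of $\gamma^{2*}$ differ by $2c\int g_1$. By Theorem \ref{thm-equiv}, $\PP_Q$ and $\PP_{Q'}$ are equivalent, and so are their products over any fixed number of replicates. Limits in probability are the same under equivalent laws, so no estimator of $\gamma^{2*}$ or $L$ is consistent under both.
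\end{proof}

\subsection{Proof of Theorem \ref{thm-class}}

\begin{proof}
(a) It suffices to find statistics that converge in probability to different constants under the two laws. If $\nu\ne\nu'$, we use $\hat\nu_n$. Suppose then that $\nu=\nu'$ and $L_s\ne L_s'$. For some $k\ge1$ and $\omega\ge0$,
\begin{align}
\int_Se^{\ii\omega m}\,\lambda_k(dm)\ne\int_Se^{\ii\omega m}\,\lambda_k'(dm), \label{separate}
\end{align}
since otherwise $L_s$ and $L_s'$ would have the same moments. By Theorem \ref{lit-bdry}, as $\eta\to0$, $G(m+\ii\eta)$ tends to infinity for $\nu$-almost every $m\in S$ and has a finite limit for $\nu$-almost every $m\notin S$. Since $|G^{-\epsilon}|\le1$, dominated convergence gives
\begin{align*}
\lim_{N\to\infty}\lim_{\eta\to0}\vartheta_{N,\eta}=\int_Se^{\ii\omega m}\,\lambda_k(dm),
\end{align*}
and likewise for $Q'$. Choose $\eta(N)$ so small that $\vartheta_{N,\eta(N)}$ and $\vartheta'_{N,\eta(N)}$ are within $1/N$ of their inner limits. The statistic $T_{N,\eta(N)}(\nu)$ is the same function of the trajectory in both models. By Theorem \ref{thm-oracle} and Lemma \ref{lem-growth}(c), it converges in probability to the left side of (\ref{separate}) under $\PP_Q$ and to the right side under $\PP_{Q'}$.

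(b) Apply Theorem \ref{thm-equiv} with $L_0=L_s$ and $g_1=g$ for the first claim, and with $L_0=L$ and $g_1=0$ for the second.
\end{proof}

\section{Discussion}
\label{sec-dis}

We have shown that the information in the counts about within-generation variability is governed by the fine structure of the law of the offspring mean. This makes the remark of \cite{JV25} on $\gamma^{2*}$ precise. With unlimited replicates, $\gamma^{2*}$ is always identified. With a fixed number of replicates and $K\ge3$, further information is needed exactly when $\nu$ is not singular. When $\nu$ has a uniform component and $K\ge4$, even the exact law of the counts need not determine the law of $\sigma^2$ or of $W$.

Our estimator is designed to establish consistency. Its tuning is very conservative, and we claim no rate or finite-sample performance for it. Assumption \ref{A2} excludes unbounded offspring means, such as those of the Poisson-Gamma model. Natural next steps are to relax this assumption and to find optimal rates for singular laws of a given dimension.

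\appendix
\section{Results from literature}
\label{apd}

\begin{theorem}[Kabanov-Liptser-Shiryaev criterion; \cite{Shiryaev96}, Chapter VII, Section 6]
\label{lit-KLS}
Consider two Markov chains on a countable space with the same initial law, whose transition laws $P_z$ and $P_z'$ have the same support for every $z$. If $\sum_lH^2(P_{Z_l},P'_{Z_l})<\infty$ a.s.\ under both path laws, then these laws are equivalent.
\end{theorem}

\begin{theorem}[De Bruijn's identity; \cite{Stam59}]
\label{lit-dB}
Let $h\ge0$ be integrable with compact support. Then, for $t>0$,
\begin{align*}
\frac{d}{dt}\int(h*\phi_t)\log(h*\phi_t)=-\frac12I(h*\phi_t).
\end{align*}
\end{theorem}

\begin{theorem}[Boundary values; \cite{Rudin87}, Theorems 7.15 and 17.18]
\label{lit-bdry}
As $\eta\to0$, $U_\nu(m+\ii\eta)\to\infty$ for almost every $m$ with respect to the singular part of $\nu$, and $\cC_\nu(m+\ii\eta)$ has a finite limit for Lebesgue almost every $m$.
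\end{theorem}

\noindent
The first statement follows from $U_\nu(m+\ii\eta)\ge\nu([m-\eta,m+\eta])/(2\pi\eta)$ and the differentiation theorem for singular measures. The second holds because $1/G$ is a bounded analytic function that is not identically zero, and hence has nonzero nontangential limits almost everywhere.

\end{document}
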